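# Boltzmann Machines with More Bethe Minima than States

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bethe Free Energy, Belief Optimization, Loopy Belief Propagation, Boltzmann Machines

## Abstract

Minima of the Bethe free energy are usually read as modes of the distribution being approximated. We ask whether a Boltzmann machine can have more of them than it has states, and show that it can. Machines with $n$ binary nodes are constructed whose Bethe free energy has at least $n^{(1/40-o(1))n}$ global minima. Every one of these is nondegenerate and is a stable fixed point of damped belief propagation. The minima can be prescribed: on a set of marked nodes, their means are exactly the rearrangements of a given vector. For minima separated by an inverse polynomial distance, the order $n\log n$ of the logarithm of this count is the largest possible.

## 1 Introduction

In 1935, Bethe proposed an approximate theory of lattice models which retains the correlations between neighboring sites [1]. Much later it was found that the stationary points of the corresponding free energy are the fixed points of loopy belief propagation [17], and that stable fixed points of the damped iteration are local minima [6]. For Boltzmann machines, Welling and Teh eliminated the pairwise marginals in closed form [16]. This leaves a function of the means alone, which their belief optimization algorithm minimizes directly.

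The exact Gibbs free energy is convex, but its Bethe approximation can have several minima. It is natural to think of each as describing a cluster of probable states, much as the energy minima of a Hopfield network describe stored memories [7]. Furtlehner, Lasgouttes and Auger use stable fixed points in this way, to encode the components of a mixture [5]. The picture suggests that a machine with $n$ nodes has at most $2^n$ minima.

The examples known to us have only exponentially many. This holds for disjoint copies of a bistable network, and is what physics calculations predict for spin glasses [3]. Other work counts all solutions of the fixed point equations. Knoll et al. enumerate them by homotopy continuation [8], and Watanabe counts the complex solutions for generic parameters and studies the real ones [12]. Such counts do not say how many solutions are minima. For instance, the topologically complicated families of fixed points constructed in [13] consist entirely of saddles.

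In this paper we show that no exponential bound holds, even if we count only points that are both global minima and attractors of damped belief propagation. The construction starts from a tightly coupled ring, whose Bethe free energy is almost flat along the direction in which all its means move together. A pool of weakly coupled nodes carves $k$ wells into this flat direction. The pool is large, so it must be shared by many rings, and sharing creates an attraction between the rings which destabilizes the wells. The main step is to overcome this attraction, in all directions at once, with a repulsion that costs only four extra nodes per ring.

## 2 Model and Notation

The nodes take values $h_i\in\{0,1\}$, and

$$P(h)=\frac1Z e^{-E(h)},\qquad E(h)=-\sum_{(ij)}W_{ij}h_ih_j-\sum_i\theta_ih_i .$$

The graph is simple, and all weights and thresholds are finite. As in [16], we describe an edge by $\alpha_{ij}=e^{W_{ij}}-1>-1$. We write $S(x)=-x\log x-(1-x)\log(1-x)$ and $\operatorname{logit}x=\log(x/(1-x))$. The inverse of the logit is $\sigma$.

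Divided differences are written $f[z_0,\dots,z_r]$, with repeated points allowed. For smooth $f$, this number is an average of $f^{(r)}/r!$ over the interval spanned by the points. Newton's formula reads

$$f(x)=\sum_{r=0}^{m}f[z_0,\dots,z_r]\prod_{l<r}(x-z_l)+f[z_0,\dots,z_m,x]\prod_{l\le m}(x-z_l).\tag{1}$$

For a vector $p$, the Euclidean norm is $|p|$, and $\nu_p=\sum_a\delta_{p_a}$ is the counting measure of its entries. The integral of $f$ against a signed measure $\nu$ is $\nu(f)$.

## 3 The Bethe Approximation

Consider an edge with means $x=\langle h_i\rangle$, $y=\langle h_j\rangle$ and $\xi=\langle h_ih_j\rangle$. Its probability table is

$$p_{11}=\xi,\qquad p_{10}=x-\xi,\qquad p_{01}=y-\xi,\qquad p_{00}=1-x-y+\xi .$$

Let $I(x,y,\xi)$ be the mutual information of this table, and put

$$g(x,y;\alpha)=\min_\xi\{I(x,y,\xi)-W\xi\}.$$

For $x,y\in(0,1)$, the minimizer is the unique positive table with $p_{11}p_{00}=(1+\alpha)p_{10}p_{01}$ [16, Theorem 1]. The Bethe free energy as a function of the means is then

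$$G(q)=\sum_i\big(-S(q_i)-\theta_iq_i\big)+\sum_{(ij)}g(q_i,q_j;\alpha_{ij}),\qquad q\in[0,1]^n .\tag{2}$$

### 3.1 The Contribution of an Edge

The derivatives of $g$ were computed in [16] and [15]. We need them in the following form.

**Lemma 1** *The function $g$ is convex in $x$ and in $y$ separately, and*

$$g(x,y;\alpha)=-\int_0^x\!\!\int_0^y\frac{\alpha\,dy'\,dx'}{\sqrt{\Delta(x',y')}},\qquad \Delta(x,y)=1+2\alpha(x+y-2xy)+\alpha^2(x-y)^2,\tag{3}$$

*where $\Delta>0$ on $[0,1]^2$. If $\eta=p_{01}/(1-x)$ in the optimal table, then*

$$\partial_xg=-\log(1+\alpha\eta),\qquad \partial_yg+\operatorname{logit}y=\operatorname{logit}\eta,\qquad y=\eta+x\,\frac{\alpha\eta(1-\eta)}{1+\alpha\eta}.\tag{4}$$

**Proof of Lemma 1**

For fixed $y$, the function $I$ is a constant minus a conditional entropy, so it is convex in $(x,\xi)$. Minimizing over $\xi$ preserves convexity. The same argument applies to $y$.

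The optimality condition gives $p_{11}/x=(1+\alpha)\eta/(1+\alpha\eta)$, which is equivalent to the last identity in (4). The first two follow by differentiating $I$ at fixed $\xi$. Solving the last identity gives

$$1+\alpha\eta=\frac{B+\sqrt\Delta}{2(1-x)},\qquad B=1-2x+\alpha(y-x),\qquad \Delta=B^2+4x(1-x)(1+\alpha).$$

This form shows that $\Delta>0$, since $B\ne0$ when $x\in\{0,1\}$. It also gives $\partial_x\partial_yg=-\alpha/\sqrt\Delta$. Finally, $g$ vanishes when $x=0$ or $y=0$, so (3) follows. □

By (4), $-\partial_xg$ lies between $0$ and $W$. Since $S'$ diverges at $0$ and $1$, every minimum of $G$ is interior and satisfies

$$\operatorname{logit}q_i=\theta_i-\sum_{j\in N(i)}\partial_xg(q_i,q_j;\alpha_{ij}),\tag{5}$$

where $N(i)$ is the set of neighbors of $i$. For $\alpha\ge0$ we have $\Delta\le(1+\alpha)^2$, so (3) also gives

$$g(x,y;\alpha)-\tfrac12g(x,x;\alpha)-\tfrac12g(y,y;\alpha)\ \ge\ \frac{\alpha}{2(1+\alpha)}(x-y)^2.\tag{6}$$

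### 3.2 Positive Weights

A standard submodularity argument [11] shows why our network will need some negative weights.

**Theorem 1** *If the graph is connected and all its weights are positive, the global minima of $G$ are totally ordered coordinatewise. In particular, a set of global minima with pairwise distances at least $\delta$ in the maximum norm has at most $1+n/\delta$ elements.*

**Proof of Theorem 1**

Let $q,q'$ be global minima, with coordinatewise minimum $q^-$ and maximum $q^+$. Since $\partial_x\partial_yg<0$, we have $G(q^-)+G(q^+)\le G(q)+G(q')$. Hence $q^-$ is a global minimum too.

If $q^-_i=q_i$ for some $i$, comparing (5) at $q^-$ and at $q$ forces equality at all neighbors of $i$, and hence at all nodes. In that case $q\le q'$. Otherwise $q'<q$ in every coordinate. The count follows by considering $\sum_iq_i$. □

## 4 A Network with Many Minima

With weights of both signs the situation is very different.

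**Theorem 2** *Let $t\in(0,1)^N$ have exactly $k\ge2$ distinct entries. There is a Boltzmann machine with $8N+9216k^5$ nodes, $N$ of them marked, for which restriction to the marked nodes is a bijection from the global minima of $G$ to the distinct rearrangements of $t$. The Hessian of $G$ is positive definite at each of these minima.*

We describe the machine here and complete the proof in section 7. Let $\ell_1,\dots,\ell_k$ be the distinct entries of $t$, and put

$$M=72(2k)^5,\qquad w=\varepsilon^{1+1/(4k)},$$

where $\varepsilon>0$ will be small.

The network has four *sheets*, indexed by $i\in\mathbb Z_4$. Each sheet contains $N$ *ring nodes* with means $x_{ai}$, $N$ *probes* with means $p_{ai}$, and $M$ *helpers* with means $y_{ji}$. The marked nodes are the ring nodes of sheet $0$. Naming each node by its mean, the edges are as follows, each occurring once.

| Edge | Endpoints | $\alpha$ |
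|---|---|---|
| tie | $x_{ai}$ and $x_{a,i+1}$ | $A\ge1$ |
| chord | $x_{ai}$ and $x_{a,i+2}$ | $w^2$ |
| helper edge | $x_{ai}$ and $y_{ji}$, for all $a,j$ | $wc_j$ |
| probe edge | $x_{ai}$ and $p_{ai}$ | $1$ |
| repulsion | $p_{ai}$ and $p_{a',i+2}$, for all $a,a'$ | $-\beta\in(-1,0)$ |

The helpers are described by parameters $b_j\in\mathbb R$ and $s_j>0$, through

$$c_j=\sqrt{b_j^2+4s_j},\qquad y_j^*=\frac12\Big(1-\frac{b_j}{c_j}\Big),\qquad \theta_j=\operatorname{logit}y_j^*+\sum_a\partial_yg(t_a,y_j^*;wc_j).\tag{7}$$

Helper $j$ has threshold $\theta_j$ in every sheet. All probes have threshold $\log\varepsilon$, and all ring nodes have a common threshold $\theta$. The machine is invariant under permutations of the index $a$ and under rotation of the sheets.

The parameters will be chosen in the order $\beta$, $\varepsilon$, $A$, $(s_j)$, $\theta$. The $b_j$ depend only on $k$, and the $s_j$ range over a compact subset of $(0,\infty)$ that depends only on $k$. Estimates written with $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $t$ and $\beta$ fixed. They are uniform in $A$, $(s_j)$ and $\theta$.

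## 5 The Repulsion

Write $\phi(p,p')=g(p,p';-\beta)$ and $\phi[\nu]=\iint\phi\,d\nu\,d\nu$. The mixed derivative of $\phi$ is bounded on $[0,1]^2$, so there is a constant $L$, depending on $N$ and $\beta$, with

$$\big|\phi[\nu_p-\nu_{p'}]\big|\le L|p-p'|^2\qquad\text{for }p,p'\in[0,1]^N.\tag{8}$$

By (3), $\phi$ is analytic for complex $|p|,|p'|\le1/8$, because $|\Delta-1|\le5/8$ there. The next lemma says that, for small means, the repulsion controls every analytic statistic of the probes.

**Lemma 2** *There are $\beta\in(0,1)$, $\varepsilon_0>0$ and $C$, depending only on $N$, with the following property. If $\nu$ is a real signed measure of total mass zero on at most $3N$ points of $[0,\varepsilon_0]$, and $f$ is analytic on $|p|\le1/8$, then*

$$|\nu(f)|^2\le C\,\phi[\nu]\sup_{|p|\le1/8}|f(p)|^2 .$$

*Moreover, $\phi[\nu]>0$ unless $\nu=0$.*

**Proof of Lemma 2**

At $\beta=1$, the mixed derivative of $\phi$ near the origin is $1/(1-p-p')$. Its Taylor coefficients $\binom{r+r'}{r}=\sum_l\binom rl\binom{r'}l$ form a positive definite matrix of every size. By continuity, we can fix $\beta<1$ so that the coefficients of $p^rp'^{\,r'}$ in $\phi$, for $1\le r,r'\le3N$, form a positive definite matrix.

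If $\nu$ is carried by distinct points $z_0,\dots,z_m$, we can write

$$\nu(f)=\sum_{r=1}^md_r\,f[z_0,\dots,z_r]$$

with real $d_r$. The term $r=0$ is absent because the mass is zero. Thus $\phi[\nu]$ is a quadratic form in $d$, whose entries are divided differences of $\phi$ in both variables. As $\varepsilon_0\to0$, these converge uniformly to the Taylor coefficients. So $\phi[\nu]\ge c|d|^2$ for some $c>0$, once $\varepsilon_0\le1/16$ is small enough. Cauchy's estimates give $|\nu(f)|\le C'|d|\sup|f|$, and the claim follows. □

We fix this $\beta$ and assume $3\varepsilon\le\varepsilon_0$.

### 5.1 The Response of a Probe

Let $p^*$ be a minimizer over $[0,1]^N$ of

$$\sum_a\big(g(t_a,p_a;1)-S(p_a)-p_a\log\varepsilon\big)+\tfrac12\phi[\nu_p].$$

It is interior, as in section 3.1. Define

$$V(p)=\sum_a\phi(p,p^*_a),\qquad J(x,p)=g(x,p;1)-S(p)-p\log\varepsilon+V(p).$$

By Lemma 1, $\partial_p^2J\ge1/(p(1-p))$. So $J(x,\cdot)$ has a unique minimizer $\pi(x)$, which is continuous in $x$. Stationarity of $p^*$ says that $p_a^*=\pi(t_a)$. Since $V'\ge0$ and $-\partial_pg(x,p;1)\le\log2$, we have $\pi(x)\le2\varepsilon$. Writing $\bar J(x)=J(x,\pi(x))$, we obtain

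$$J(x,p)\ge\bar J(x)+\frac{(p-\pi(x))^2}{6\varepsilon}\qquad\text{for }0\le p\le3\varepsilon.\tag{9}$$

**Lemma 3** *There is a function $\chi$, analytic on $|p|\le1/8$, such that $\chi(p)=p+O(\varepsilon)$ there and $\chi(\pi(x))=\varepsilon x$ for $x\in[0,1]$. In particular, $\pi$ is injective. Uniformly on $[0,1]$,*

$$\pi'=O(\varepsilon),\qquad \bar J^{(r)}=o(w^r)\quad\text{for }2\le r\le2k.$$

**Proof of Lemma 3**

Since $p^*_a\le2\varepsilon$, formula (3) gives $V'=O(\varepsilon)$ on the disk $|p|\le1/8$. Put

$$\eta(p)=\frac{\varepsilon e^{-V'(p)}}{1+\varepsilon e^{-V'(p)}}=\varepsilon+O(\varepsilon^2),\qquad \chi(p)=\frac{\varepsilon\,(p-\eta(p))(1+\eta(p))}{\eta(p)(1-\eta(p))}=p+O(\varepsilon).$$

By the second identity in (4), the condition $\partial_pJ=0$ says that the parameter $\eta$ of the probe edge equals $\eta(\pi(x))$. The third identity then gives $\chi(\pi(x))=\varepsilon x$. The first gives $\bar J'(x)=-\log(1+\eta(\pi(x)))$.

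By Rouché's theorem, for small $\varepsilon$ the function $\chi$ takes each value of modulus less than $1/16$ exactly once in the disk. Hence $\pi$ and $\bar J'$ extend analytically to $|x|<1/(16\varepsilon)$. There $|\pi|\le1/8$ and $\bar J'=-\varepsilon+O(\varepsilon^2)$. Cauchy's estimates give $\pi'=O(\varepsilon)$ and, for $r\ge2$, $\bar J^{(r)}=O(\varepsilon^{r+1})$ on $[0,1]$. Finally, $w^r\ge\varepsilon^{r+1/2}$ for $r\le2k$. □

## 6 The Wells

Suppose that the four nodes of a ring have a common mean $x$. Their entropy, ties, chords and threshold contribute, per node,

$$R(x)=g(x,x;A)-S(x)+\tfrac12g(x,x;w^2)-\theta x .$$

Adding the helpers, held at $y^*$, and the probe gives the potential

$$\Psi(x)=R(x)+\sum_jg(x,y_j^*;wc_j)+\bar J(x).\tag{10}$$

In this section we tune $\Psi$ to have equally deep wells at $\ell_1,\dots,\ell_k$.

### 6.1 Plefka's Expansion and the Semicircle Law

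The chords and helper edges have small weights. We rescale their contribution by setting $X=wx$:

$$\Phi_w(X)=\tfrac12g(X/w,X/w;w^2)+\sum_jg(X/w,y_j^*;wc_j).$$

Letting $w\to0$ retains the highest power of $x$ from every order of Plefka's small weight expansion. The limit can be read off from (3). After the change of variables, $\Delta$ becomes

$$1+2w(X+X')-4XX'+w^2(X-X')^2$$

for a chord, and

$$1+2c_j(X+wy-2Xy)+c_j^2(X-wy)^2$$

for a helper edge. The powers of $w$ in $\alpha$ are absorbed by the differentials. So $\Phi_w$ is analytic on a fixed disk around $0$, and converges uniformly there to a function $\Phi_0$. Carrying out one integration gives

$$\Phi_0'(X)=\sum_j\frac{\sqrt{(1+b_jX)^2+4s_jX^2}-1-c_jX}{2X}-\frac{1-\sqrt{1-4X^2}}{2X}.$$

Let $\tau$ have the semicircle density $\sqrt{4-\tau^2}/(2\pi)$ on $[-2,2]$. In this section, brackets denote averages over $\tau$. For polynomials $f$, define

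$$\Lambda(f)=\sum_js_j\big\langle f(b_j+\mathrm i\sqrt{s_j}\,\tau)\big\rangle-\langle f(\tau)\rangle ,$$

and let $\Lambda_r$ be its value on the $r$th power. These numbers are real because $\tau$ is symmetric.

The generating function of the Catalan numbers gives $\langle(1+z\tau)^{-1}\rangle=(1-\sqrt{1-4z^2})/(2z^2)$. Applying this with $z=X$ and with $z=\mathrm i\sqrt{s_j}X/(1+b_jX)$, we find

$$\Phi_0'(X)=\tfrac12\sum_j(b_j-c_j)+\sum_{r\ge0}(-1)^r\Lambda_rX^{r+1}.\tag{11}$$

Flattening $\Phi_0$ to high order is therefore a quadrature problem for the semicircle law. We solve it with polynomially many helpers by a fixed point argument, of the kind used for spherical designs in [2].

Put $D=2k-2$, and let $\|f\|$ denote the maximum of $|f|$ on $[-2,2]$. Let $\mathcal U$ be the set of real polynomials $u$ of degree at most $D$ with $\|u\|\le1/2$. Take

$$\vartheta_j=\frac{j\pi}{M+1},\qquad b_j=2\cos\vartheta_j,\qquad s_j=\frac{2\sin^2\vartheta_j}{M+1}\big(1+u(b_j)\big),\qquad u\in\mathcal U .$$

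**Lemma 4** *There is a $\gamma>0$, depending only on $k$, such that for any continuous functions $e_0,\dots,e_D:\mathcal U\to[-2\gamma,2\gamma]$, some $u\in\mathcal U$ satisfies $\Lambda_r=e_r(u)$ for $0\le r\le D$.*

**Proof of Lemma 4**

For $u=0$, the $b_j$ and $s_j$ are the nodes and weights of the Gauss rule for the semicircle law, which is exact up to degree $2M-1$ [10]. So for every $u\in\mathcal U$ and $\deg f\le D$,

$$\Lambda(f)=\langle uf\rangle+\sum_js_j\big(\langle f(b_j+\mathrm i\sqrt{s_j}\,\tau)\rangle-f(b_j)\big),\qquad\sum_js_j\le\tfrac32.\tag{12}$$

To bound the last sum, we use Bernstein's inequality: $|f(z)|\le e^{D\varrho}\|f\|$ whenever $\varrho\ge0$ and $|z-2|+|z+2|\le4\cosh\varrho$. For $z=2\cos\vartheta+2\zeta\sin\vartheta$ with complex $\zeta$,

$$z-2=-4\sin\tfrac\vartheta2\big(\sin\tfrac\vartheta2-\zeta\cos\tfrac\vartheta2\big),\qquad z+2=4\cos\tfrac\vartheta2\big(\cos\tfrac\vartheta2+\zeta\sin\tfrac\vartheta2\big).$$

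The Cauchy-Schwarz inequality gives $|z-2|+|z+2|\le4\sqrt{1+|\zeta|^2}\le4\cosh|\zeta|$. Hence the function

$$\zeta\mapsto\tfrac12f(b_j+2\zeta\sin\vartheta_j)+\tfrac12f(b_j-2\zeta\sin\vartheta_j)-f(b_j)$$

is bounded by $4\|f\|$ on $|\zeta|\le1/D$. It has a double zero at the origin, so by Schwarz's lemma it is bounded there by $4D^2|\zeta|^2\|f\|$. The values needed in (12) satisfy $|\zeta|^2\le s_j/\sin^2\vartheta_j\le3/M\le1/D^2$. Since $\tau$ is symmetric, we conclude that

$$|\Lambda(f)-\langle uf\rangle|\le18D^2\|f\|/M.$$

The polynomials $U_r(2\cos\vartheta)=\sin((r+1)\vartheta)/\sin\vartheta$ are orthonormal for the semicircle law, and $\|U_r\|=r+1$. Therefore

$$\Big\|u-\sum_{r\le D}\Lambda(U_r)U_r\Big\|\le\frac{18(D+1)^5}{M}\le\frac14 .$$

Let $e_u$ be the linear functional that takes the value $e_r(u)$ on the $r$th power. For small enough $\gamma$ we have $\|\sum_{r\le D}e_u(U_r)U_r\|\le1/4$. Then

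$$u\mapsto u-\sum_{r\le D}\big(\Lambda(U_r)-e_u(U_r)\big)U_r$$

maps $\mathcal U$ continuously into itself. A fixed point exists by Brouwer's theorem, and it has the required property. □

### 6.2 Placing the Wells

**Lemma 5** *For every sufficiently small $\varepsilon$, and then every sufficiently large $A$, there are $u\in\mathcal U$, $\theta\in\mathbb R$ and $c>0$ such that $\Psi(\ell_1)=\dots=\Psi(\ell_k)=:\Psi^*$ and*

$$\Psi(x)-\Psi^*\ge c\prod_{l=1}^k(x-\ell_l)^2\qquad\text{for all }x\in[0,1].$$

**Proof of Lemma 5**

Let $(z_0,\dots,z_{2k-1})=(\ell_1,\ell_1,\dots,\ell_k,\ell_k)$, and let $z_{2k}=x\in[0,1]$ be arbitrary. We estimate $\Psi[z_0,\dots,z_r]$ for $2\le r\le2k$. Linear terms do not contribute.

We first show that the ties cancel the entropy. This is the flat direction of a cycle, which was also exploited in [9]. Put

$$T_A(x)=g(x,x;A)-S(x)+x\log(1+A)=\min_\xi\big\{I(x,x,\xi)-S(x)+(x-\xi)\log(1+A)\big\}.$$

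Since $\xi\le x$ and $I(x,x,x)=S(x)$, the functions $T_A$ increase pointwise to $0$ as $A\to\infty$. By Dini's theorem, the convergence is uniform on $[0,1]$. The proof of Lemma 1 gives

$$T_A'(x)=\operatorname{logit}x-2\log\frac{1-2x+\sqrt{1+4Ax(1-x)}}{2(1-x)\sqrt{1+A}},$$

so all derivatives of $T_A$ tend to zero uniformly on compact subsets of $(0,1)$.

It follows that $T_A[z_0,\dots,z_r]\to0$ uniformly in $x$. Indeed, fix a compact interval in $(0,1)$ with all $\ell_l$ in its interior. If $r<2k$, or if $x$ lies in this interval, we use the derivatives. Otherwise we solve (1) for the last divided difference and use the uniform convergence of $T_A$.

By Lemma 3, $\bar J[z_0,\dots,z_r]=o(w^r)$. The remaining part of $\Psi$ is $\Phi_w(wx)$. Its divided difference is $w^r$ times an average of $\Phi_w^{(r)}/r!$ over $[0,w]$. Using (11), we can therefore take $\varepsilon$ small and then $A$ large so that

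$$(-1)^r(r+2)\,w^{-r-2}\,\Psi[z_0,\dots,z_{r+2}]=\Lambda_r+\epsilon_r(u,x),\qquad|\epsilon_r(u,x)|\le\gamma/3,\tag{13}$$

for all $0\le r\le D$, $u\in\mathcal U$ and $x\in[0,1]$. The errors are continuous in $u$, and only $\epsilon_D$ depends on $x$.

Apply Lemma 4 with $e_r=-\epsilon_r$ for $r<D$ and $e_D(u)=\gamma-\epsilon_D(u,\ell_k)$. For the resulting $u$, the divided differences of $\Psi$ of orders $2,\dots,2k-1$ vanish. Since $D$ is even, the one of order $2k$ is at least $\gamma w^{2k}/(6k)$ for every $x$. Choose $\theta$ so that $\Psi[z_0,z_1]=\Psi'(\ell_1)=0$. Formula (1) now gives both claims. □

## 7 The Global Minima

So far the helpers have been held fixed, and all sheets have been taken equal. We now remove both restrictions. The combination of an interpolation bound with a positive definite kernel is borrowed from linear programming bounds for energy minimization [4].

**Proof of Theorem 2**

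Choose the parameters as in Lemmas 2 and 5. By (5), every probe mean is at most $2\varepsilon$ at a minimum of $G$. It therefore suffices to bound $G$ on the region where all probe means are at most $3\varepsilon$.

*One sheet.* For the means $(x,p,y)$ of one sheet, define

$$F(x,p,y)=\sum_a\big(R(x_a)+g(x_a,p_a;1)-S(p_a)-p_a\log\varepsilon\big)+\tfrac12\phi[\nu_p]+\sum_jY_j(x,y_j),$$

$$Y_j(x,y_j)=-S(y_j)-\theta_jy_j+\sum_ag(x_a,y_j;wc_j).$$

When the four sheets have equal means, $G=4F$. Put

$$F^*=F(t,p^*,y^*),\qquad d=p-\pi(x),\qquad Q(x)=\phi[\nu_{\pi(x)}-\nu_{p^*}],$$

where $\pi$ acts entrywise. By Lemmas 2 and 3, $Q(x)\ge0$, with equality exactly when $x$ is a rearrangement of $t$.

We treat the helpers first. By (7) and Lemma 1, $Y_j(t,\cdot)$ is stationary at $y_j^*$ and has second derivative at least $4$. Let $\nu=\nu_x-\nu_t$. By the mean value theorem, there is a $v\in[0,1]$ such that

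$$\begin{aligned}
Y_j(x,y_j)-Y_j(t,y_j^*)-\nu\big(g(\cdot,y_j^*;wc_j)\big)&\ge2(y_j-y_j^*)^2+(y_j-y_j^*)\,\nu\big(\partial_yg(\cdot,v;wc_j)\big)\\
&\ge(y_j-y_j^*)^2-\tfrac14\,\nu\big(\partial_yg(\cdot,v;wc_j)\big)^2 .
\end{aligned}\tag{14}$$

The negative term is the attraction caused by sharing the helpers. To bound it, consider

$$f(z)=\partial_yg\big(\chi(z)/\varepsilon,\,v;\,wc_j\big).$$

Since $w/\varepsilon\to0$, formula (3) shows that $f$ is analytic on $|z|\le1/8$ and is $O(w/\varepsilon)$ there, uniformly in $v$. By Lemmas 3 and 2,

$$\nu\big(\partial_yg(\cdot,v;wc_j)\big)^2=\big|(\nu_{\pi(x)}-\nu_{p^*})(f)\big|^2\le o(1)\,Q(x).\tag{15}$$

Next we expand the repulsion around $p^*$:

$$\tfrac12\phi[\nu_p]=\sum_aV(p_a)+\tfrac12\phi[\nu_p-\nu_{p^*}]-\tfrac12\phi[\nu_{p^*}].\tag{16}$$

The entries of $p$, $p^*$ and $\pi(x)$ form at most $3N$ points of $[0,\varepsilon_0]$. By Lemma 2, $\phi[\cdot]$ is a squared norm on the measures of mass zero on these points. The triangle inequality and (8) give

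$$Q(x)\le2\phi[\nu_p-\nu_{p^*}]+2L|d|^2.\tag{17}$$

Combining (9), (10) and (14) to (17), we find

$$F-F^*\ge\sum_a\big(\Psi(x_a)-\Psi^*\big)+\Big(\frac1{6\varepsilon}-\frac L2\Big)|d|^2+|y-y^*|^2+\Big(\frac14-o(1)\Big)Q(x).\tag{18}$$

*Four sheets.* Let $x_i,p_i,y_i,d_i$ now denote the vectors belonging to sheet $i$. Applying (6) to the ties and chords, and completing the square in the repulsion, gives

$$G(q)\ge\sum_iF(x_i,p_i,y_i)+\tfrac14\sum_i|x_i-x_{i+1}|^2-\tfrac12\sum_{i=0,1}\phi[\nu_{p_i}-\nu_{p_{i+2}}].$$

By (8) and $\pi'=O(\varepsilon)$, the last sum is at most

$$O(1)\sum_i|d_i|^2+O(\varepsilon^2)\sum_i|x_i-x_{i+1}|^2 .$$

Together with (18), this shows that for small $\varepsilon$,

$$G(q)-4F^*\ge\sum_i\Big\{\sum_a\big(\Psi(x_{ai})-\Psi^*\big)+|d_i|^2+|y_i-y^*|^2+\tfrac18Q(x_i)+\tfrac18|x_i-x_{i+1}|^2\Big\}.\tag{19}$$

Every term on the right is nonnegative. They all vanish exactly when the four sheets equal $(x,\pi(x),y^*)$ for one rearrangement $x$ of $t$. At such a point $G=4F^*$, by permutation symmetry. These points are therefore exactly the global minima.

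Each of them lies in the interior of the region on which (19) holds. By Lemma 5, and because $\pi$ is Lipschitz, the right side of (19) is locally at least a positive multiple of the squared distance to the minimum. So the Hessian is positive definite. □

## 8 Loopy Belief Propagation

A minimum of the Bethe free energy need not attract belief propagation [6],[14]. We now show that ours do. We consider parallel updates of the logarithmic messages with damping factor $\kappa$,

$$\mu_{ji}\leftarrow\kappa\,\mu_{ji}+(1-\kappa)\log\Big(1+\alpha_{ij}\,\sigma\big(\theta_j+\textstyle\sum_{l\in N(j)\setminus i}\mu_{lj}\big)\Big).\tag{20}$$

Here $i,j,l$ again denote arbitrary nodes. The fixed points of (20) correspond to the stationary points of $G$, and their pairwise beliefs are the optimal tables of section 3 [17],[16].

**Theorem 3** *The machine in Theorem 2 can be chosen so that every global minimum is an asymptotically stable fixed point of (20), for every $\kappa\in[\frac12,1)$.*

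**Proof of Theorem 3**

It suffices to show that every eigenvalue $\lambda$ of the undamped Jacobian satisfies $|\lambda+1|<2$. In that case

$$|\kappa+(1-\kappa)\lambda|\le2\kappa-1+(1-\kappa)|\lambda+1|<1 .$$

Suppose instead that $|\lambda+1|\ge2$, so that $|\lambda|\ge1$.

We use the linearization of Watanabe and Fukumizu [14]. Let $\rho_{ij}\in(-1,1)$ be the correlation coefficient of the table on edge $(ij)$. In the variables $m_{ji}=\sqrt{q_i(1-q_i)}\,\delta\mu_{ji}$, the eigenvalue equations read

$$\lambda m_{ji}=\rho_{ij}(v_j-m_{ij}),\qquad v_j=\sum_lm_{lj}.$$

Solving the two equations on each edge gives $m_{ji}=\rho_{ij}(\lambda v_j-\rho_{ij}v_i)/(\lambda^2-\rho_{ij}^2)$. Hence $v\ne0$ and $H(\lambda)v=0$, where

$$H(\lambda)_{ii}=1+\sum_{j\in N(i)}\frac{\rho_{ij}^2}{\lambda^2-\rho_{ij}^2},\qquad H(\lambda)_{ij}=-\frac{\lambda\rho_{ij}}{\lambda^2-\rho_{ij}^2}\quad(j\in N(i)),$$

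and the other entries are zero. The matrix $H(1)$ is the Hessian of $G$ with row and column $i$ multiplied by $\sqrt{q_i(1-q_i)}$ [14, eq. (14)]. By Theorem 2 it is positive definite.

The covariance on an edge with means $x,y$ is $\alpha p_{10}p_{01}$. Since $p_{10}\le\min(x,1-y)$ and $p_{01}\le\min(y,1-x)$, we have

$$|\rho|\le|\alpha|\min\Big(1,\sqrt{\tfrac{xy}{(1-x)(1-y)}}\Big).$$

Thus $\rho\to0$ as $\varepsilon\to0$ on all edges except the ties. On the ties of ring $a$, the coefficient is $r_a=1-p_{10}/(x_a(1-x_a))$. Since $Ap_{10}^2\le1/4$, it tends to $1$ as $A\to\infty$. For the rest of the proof, $o(1)$ denotes a quantity that becomes small, uniformly in $\lambda$, when $\varepsilon$ is small and $A$ is large.

Write $H=H_0+H_1$, where $H_0$ consists of the identity and the terms from the ties. Viewing $H_1$ as a function of $1/\lambda$ on the unit disk, we get

$$\|H_1(\lambda)\|=o(1),\qquad\|H_1(\lambda)-H_1(1)\|\le o(1)\,|1-1/\lambda| .$$

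On ring $a$, put $z_a=(\lambda-r_a)/(\lambda+r_a)$. The matrix $H_0$ is diagonal in the Fourier basis of the ring. Its eigenvalue is $z_a$ on constant vectors, and $\frac12(z_a+1/z_a)$ or $1/z_a$ on the other modes. Since $|z_a-1|\le2r_a/(1+r_a)<1$, we have $\operatorname{Re}z_a>0$ and $\operatorname{Re}(1/z_a)>1/2$.

Rotation of the sheets commutes with $H(\lambda)$. We may therefore assume that $v$ is a unit vector which is either rotation invariant or orthogonal to all invariant vectors. In the second case, $\operatorname{Re}v^*H(\lambda)v\ge\frac14-o(1)>0$, a contradiction.

In the first case, $v$ is constant on each ring. Let $m$ be its squared norm on the ring nodes. If $m\le\frac12$, then $\operatorname{Re}v^*H(\lambda)v\ge\frac12-o(1)>0$, again a contradiction.

If $m>\frac12$, put $\zeta=(\lambda-1)/(\lambda+1)$. Then $\operatorname{Re}\zeta\ge0$ and $|1-1/\lambda|\le2|\zeta|$. Moreover,

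$$z_a(\lambda)-z_a(1)=\frac{2r_a(\lambda-1)}{(1+r_a)(\lambda+r_a)}=(1+o(1))\,\zeta .$$

Consequently

$$v^*H(\lambda)v=v^*H(1)v+m\zeta+o(1)|\zeta| .$$

The first term is positive and $\operatorname{Re}\zeta\ge0$, so the sum of the first two terms has modulus greater than $|\zeta|/2$. The total cannot vanish. This contradiction excludes the last case. □

We can now answer the question raised in the introduction.

**Corollary 1** *For all large $n$, there is a Boltzmann machine on $n$ nodes whose Bethe free energy has at least $n^{(1/40-o(1))n}$ global minima. All of them are nondegenerate, and stable under (20) for every $\kappa\in[\frac12,1)$. Any two differ by at least $n^{-1/5}$ in some mean. Moreover,*

$$\sum_{q\ \text{a global minimum}}e^{-G(q)}\ \ge\ n^{(1/40-o(1))n}\,Z .$$

**Proof of Corollary 1**

Take $k=\lfloor(n/\log n)^{1/5}\rfloor$. Let $N$ be the largest multiple of $k$ with $8N+9216k^5\le n$, so that $N=(1/8-o(1))n$. Let $t$ take each of the values $l/(k+1)$, $1\le l\le k$, exactly $N/k$ times. Apply Theorems 2 and 3, and add isolated nodes to reach $n$.

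Distinct minima differ by at least $1/(k+1)\ge n^{-1/5}$ in some mean. Their number is the largest multinomial coefficient with $k$ parts, so it is at least

$$\frac{k^N}{(N+1)^k}=n^{(1/40-o(1))n}.$$

For the last claim, note that $G$ agrees with the energy $E$ at the corners of the cube. Hence $Z\le2^ne^{-\min G}$. □

## 9 Discussion

We have shown that the number of Bethe minima is not limited by the number of states, or by any exponential function of the number of nodes. So the minima cannot in general be matched with disjoint clusters of states, even when they are all global and stable. Adding up their Bethe weights can overestimate the partition function by a superexponential factor. In our machines, the differences between the marked means come entirely from the approximation, since by symmetry the exact means of these nodes are equal.

A subset of $[0,1]^n$ with pairwise distances at least $n^{-C}$ in the maximum norm has at most $(1+n^C)^n$ elements. For minima that can be told apart at polynomial precision, Corollary 1 is therefore optimal up to the constant in the exponent. Without a separation assumption we have no matching upper bound. The stationarity equations in [16] have degree $2$ for each edge and degree $2z-1$ for each node with $z\ge1$ neighbors. Bézout's theorem thus bounds the number of nondegenerate minima by $2^{O(n^2)}$ in general, and by $2^{O(n)}$ when the average degree is bounded.

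The result is asymptotic, and we have not tried to optimize the constant $1/40$. The machines are large and finely tuned, and their wells are shallow. After a sufficiently small change of the parameters, all the minima survive as stable local minima, although they need no longer be equally deep.

Several questions remain open. Our stability proof uses damping, and we do not know whether undamped belief propagation can have superexponentially many attractors. Theorem 1 restricts the global minima of machines with positive weights, but not their local minima. Finally, making $k$ wells uses the two-node terms of Plefka's expansion up to order $2k$. The construction therefore does not apply to the mean field or Onsager truncations, for which the same counting question can be asked.
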